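# Almost Sure Gaussian Approximation of the Robbins–Monro and Kiefer–Wolfowitz Processes: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

> We determine when the normalized Robbins–Monro process, or the normalized Kiefer–Wolfowitz process with spans $cn^{-\tau}$, can be approximated almost surely by some Gaussian sequence with a polynomially small remainder. The steps are $1/n$, and the mean field is Lipschitz and strongly monotone with constant exceeding $\frac12-\tau$ (with $\tau=0$ for Robbins–Monro). The noise may be dependent, but must obey a nondegenerate almost sure invariance principle with a polynomial remainder. For $0<\tau<\frac14$ an approximation always exists. For $\tau=\frac14$ it exists if and only if a square function of the objective is finite at the minimum. For $\frac14<\tau<\frac12$, and for the Robbins–Monro process, the criterion is a square function of the gradient or regression function. When an approximation exists, it attains the remainder of the noise, provided that the exponent of that remainder is below the exponent at which the initial value is forgotten. Any approximation with remainder $O((\log n)^{-K})$, $K>\frac32$, can be improved to this one. For the Robbins–Monro process, $\frac32$ cannot be lowered.

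*AMS subject classifications.* Primary 62L20; secondary 60F15.

*Key words and phrases.* Stochastic approximation, dependent noise, almost sure invariance principle, exact coupling, square function.

## 1. Introduction

Consider the algorithm

$$X_{n+1}=X_n-n^{-1}\bigl(f_n(X_n)+n^{\tau}e_n\bigr),\qquad n=1,2,\dots, \tag{1.1}$$

for locating the root, taken to be $0$, of a function $f:\mathbb R^d\to\mathbb R^d$. In the Robbins–Monro (RM) process, $\tau=0$ and $f_n=f$. In the Kiefer–Wolfowitz (KW) process, $f$ is the gradient of an objective $M$, and $f_n$ consists of the central difference quotients of $M$ with span $cn^{-\tau}$. The random fluctuations of $X_n$ are of order $n^{-\gamma}$, where $\gamma=\frac12-\tau$.

Kersting (1977) represented the scalar RM process by weighted sums of independent variables. Ruppert (1982) treated both processes, with $0\le\tau\le\frac14$ and dependent noise. For the scalar RM process, and the scalar KW process with $\tau=\frac16$, he showed that an almost sure invariance principle for the noise passes to the algorithm: $n^\gamma X_n$ is a constant plus a rescaled Brownian motion plus $O(n^{-\varepsilon})$, for some $\varepsilon>0$. Zhang (2016) proved a multivariate theorem of this kind for the RM process with martingale noise.

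Recent work gives rates for related approximations. Konakov and Mammen (2023) compare a truncated RM process with a Gaussian diffusion over finite windows. Xie, Jin, Liang and Zhang (2024) and Li, Liang and Zhang (2026) treat averaged iterates. Haque, Wang, Zhang and Maguluri (2026) approximate the law of a single iterate by a normal law with varying covariance. To obtain a polynomial rate, these papers assume at least that $f(x)=Dx+O(|x|^{1+\eta})$, and the error of linearization enters their remainders.

We ask for which $f$ and $\tau$ the path of (1.1) is close to that of *any* Gaussian sequence, the mean, the covariance and the coupling all being free. Under the assumptions of Section 2, Theorem 4.1 gives the following answer.

| Process | Necessary and sufficient condition |
|---|---|
| RM | $J_1(f)<\infty$ |
| KW, $0<\tau<\frac14$ | none |
| KW, $\tau=\frac14$ | $J_2(M)<\infty$ |
| KW, $\frac14<\tau<\frac12$ | $J_1(f)<\infty$ |

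Here $J_k$ adds up, over all small scales, the squared normalized distance from the polynomials of degree $k$. The three conditions are distinct, so the two endpoints of Ruppert's range for $\tau$ are both critical. Inside that range, $M$ need not even have a second derivative at its minimum.

When the condition holds, the nonlinearity contributes nothing to the remainder. For example, let $d=1$ and $\tau=\frac16$, and let the noise be i.i.d., centered and nondegenerate, with an exponential moment. If $M'$ is Lipschitz and $M$ is strongly convex with constant exceeding $\frac56$, then $X_n$ is within $O(n^{-5/6}\log n)$ of a Gaussian sequence. When the condition fails, even a remainder $O((\log n)^{-K})$ for $n^\gamma X_n$, with $K>\frac32$, is impossible. The constants in these statements are random, so no rate is asserted for the law of a single iterate.

Sufficiency is proved by Girsanov's theorem and the exact coupling of Goldstein (1979). A related use of coupling, to carry an invariance principle from one measure to another, is due to Korepanov (2018). For necessity, we show that the classical square integrability criterion for absolute continuity of diffusions (Liptser and Shiryaev, 2001, Chapter 7) survives small arbitrary perturbations of the paths. We then eliminate the unknown Gaussian process by the orthogonal symmetry behind Kac's (1939) characterization of the normal law. The square functions are those of Dorronsoro (1985); see also Jones (1990).

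Section 2 lists the assumptions, and Section 3 concerns diffusions. Section 4 proves the main theorem and finds the exact conditions for Ruppert's Brownian approximations. Section 5 shows by examples how far the results are sharp.

## 2. Notation and assumptions

Let $u_1,\dots,u_d$ be the coordinate vectors, and let $x^{(i)}$ be the $i$th coordinate of $x$. The letter $C$ denotes constants which may change from line to line. Order relations between random variables hold almost surely, with random constants. A Gaussian sequence may have any mean and covariance. Approximating processes are constructed on an extension of the probability space; a coupling of laws on Polish spaces can always be realized in this way (Kallenberg, 2002, Theorem 6.10).

For a scalar or vector function $\phi$ on $\mathbb R^d$, put $\Delta_z\phi(y)=\phi(y+z)-\phi(y)$ and

$$\|\phi\|_R^2=\int_{|y|<R}|\phi|^2dy,\qquad \|\phi\|_*^2=\int|\phi|^2(1+|y|)^{-d-6}dy.$$

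Let $[\phi]_{k,R}$ and $[\phi]_{k,*}$ be the distances, in these norms, from $\phi$ to the polynomials of degree at most $k$. Define

$$\beta_k(\phi,\rho)=\rho^{-k-d/2}[\phi]_{k,\rho},\qquad J_k(\phi)=\int_0^1\beta_k(\phi,\rho)^2\,\frac{d\rho}{\rho}.$$

**A1.** The recursion (1.1) holds with an arbitrary random $X_1$. The function $f$ is Lipschitz and $f(0)=0$. In the RM case, $\tau=0$ and $f_t=f$ for $t\ge1$. In the KW case, $0<\tau<\frac12$, $c>0$, $f=\nabla M$, and, with $h=ct^{-\tau}$,

$$f_t^{(i)}(x)=\frac{M(x+hu_i)-M(x-hu_i)}{2h}=\frac12\int_{-1}^1f^{(i)}(x+vhu_i)\,dv. \tag{2.1}$$

**A2.** For some $\lambda>\gamma=\frac12-\tau$, and all $t\ge1$, $x$ and $y$,

$$(f_t(x)-f_t(y))\cdot(x-y)\ge\lambda|x-y|^2.$$

**A3.** There are a nonrandom invertible matrix $\sigma$ and a standard Brownian motion $B$ such that

$$\sum_{k\le t}e_k=\sigma B(t)+O(t^{1/2}r(t)),\qquad r(t)=t^{-\delta}(\log t)^q, \tag{2.2}$$

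where $q\ge0$, $0<\delta\le\frac12$ and $\delta<\lambda-\gamma$.

REMARKS. A gain $a/n$ is absorbed into $f$ and $e_n$. No independence or adaptedness is assumed. Ruppert's hypothesis on the noise is (2.2) for some $\delta>0$, and it implies A3 after decreasing $\delta$. For centered nondegenerate i.i.d. scalar noise, (2.2) holds with $r(t)=t^{-1/2}\log t$ if there is an exponential moment, and with $r(t)=t^{1/p-1/2}$ if there is a moment of order $p>2$ (Komlós, Major and Tusnády, 1976; Major, 1976).

If $d=1$, A2 holds whenever $f'\ge\lambda$ almost everywhere. In any dimension, the global requirements on $f$ can be replaced by the usual local ones: $X_n\to0$, $f$ is $C^1$ near $0$, and the eigenvalues of its Jacobian $D$ at $0$ have real parts exceeding $\lambda$. To see this, choose coordinates in which the symmetric part of $D$ exceeds $\lambda I$; in the KW case no change is needed. Multiply the remainder of the linear expansion of $f$, or of the quadratic expansion of $M$, by a smooth cutoff at a small scale. The new function satisfies A1 and A2. The sequence $X_n$ obeys the new recursion after an almost surely finite number of the $e_n$ are altered, which preserves (2.2). Finiteness of $J_k$ is also unaffected.

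## 3. General results

A continuous drift $b_s(y)$, $s\ge0$, is called *admissible* if, for some $L,\kappa>0$,

$$|b_s(0)|\le L,\qquad |b_s(y)-b_s(z)|\le L|y-z|,\qquad (b_s(y)-b_s(z))\cdot(y-z)\le-\kappa|y-z|^2.$$

It is called *regular* if, in addition, $|b_s(y)-b_{s'}(y)|\le L(1+|y|)|s-s'|$. The *diffusion with drift* $b$ is the solution of

$$dY=b_s(Y)\,ds+\sigma\,dW,\qquad Y(0)=0,$$

where $W$ is a standard Brownian motion and $\sigma$ is invertible.

Let $b$ be admissible. By Itô's formula, every moment of $Y(s)$ is bounded in $s$, and $E|Y(s)-Y(s')|^2\le C|s-s'|$ for $|s-s'|\le1$. We use the density bounds of Delarue and Menozzi (2010); see also Menozzi, Pesce and Zhang (2021, Theorem 1.2 and Remark 1.3). For $1\le s'-s\le2$, the transition density satisfies

$$C^{-1}e^{-C|y-\theta|^2}\le p(s,x;s',y)\le Ce^{-|y-\theta|^2/C}. \tag{3.1}$$

Here $C$ depends only on $L$, $\sigma$ and $d$, and $\theta$ is the value at time $s'$ of the noiseless solution started from $x$ at time $s$. Since $|\theta|\le C(1+|x|)$, the moment bounds show that the density $p_s$ of $Y(s)$ satisfies

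$$p_s(y)\le C(1+|y|)^{-d-6}\quad(s\ge1),\qquad \inf_{s\ge1,\ |y|\le R}p_s(y)>0\quad(R>0). \tag{3.2}$$

We also use Whitney's inequality in $L^2$ of a ball (see Dekel and Leviatan, 2004): for continuous $\phi$ on $\mathbb R^d$,

$$[\phi]_{k,R}\le C\sup_{|z|\le R}\|\Delta_z^{k+1}\phi\|_R. \tag{3.3}$$

**LEMMA 3.1.** *Let $a$ be an admissible drift which is affine in $y$. Suppose $U$ is continuous and adapted, $\alpha$ is progressive, and*

$$dU=(a_s(U)+\alpha_s)\,ds+\sigma\,dW\quad(s\ge1),\qquad\int_1^\infty|\alpha_s|^2ds<\infty\quad\text{a.s.}$$

*Then there is a copy $V$ of the diffusion with drift $a$ such that, almost surely, $U(\log n)=V(\log n)$ for all large $n$.*

PROOF. Fix $\varepsilon>0$, and choose $T$ so that $P(\int_T^\infty|\sigma^{-1}\alpha_s|^2ds\ge\varepsilon)<\varepsilon$. Let $U'$ start from $U(T)$ at time $T$ and obey the same equation, except that $\alpha$ is set to zero once $\int_T^s|\sigma^{-1}\alpha|^2$ reaches $\varepsilon$. Then $U'=U$ on $[T,\infty)$ with probability at least $1-\varepsilon$.

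By Girsanov's theorem, $U'$ solves the equation with drift $a$ under a measure $\Lambda\,dP$ with $E\Lambda^2\le e^\varepsilon$. In particular, $E|\Lambda-1|\le(e^\varepsilon-1)^{1/2}$.

Consider two solutions of the equation with drift $a$, started at time $T$ from $x$ and $x'$. At a time $s\ge T+1$ their laws are normal, with a common covariance bounded below by $C^{-1}I$. Their means differ by at most $e^{-\kappa(s-T)}|x-x'|$. By the Markov property, the total variation distance between their laws on $[s,\infty)$ tends to $0$. By dominated convergence this remains true for random starting points.

Since $\varepsilon$ is arbitrary, the distance between the laws on $[s,\infty)$ of $U$ and of the diffusion with drift $a$ tends to $0$. Now two random sequences in a Polish space can be coupled to agree eventually if the total variation distance between the laws of their $n$th shifts tends to $0$ (Goldstein, 1979; Thorisson, 2000, Chapter 4). Apply this to the values at the times $\log n$. □

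**THEOREM 3.1.** *Let $Y$ be the diffusion with admissible drift $b$, and suppose $\int_0^\infty[b_s]_{1,*}^2ds<\infty$. Then there is a Gaussian process $V$ such that, almost surely, $Y(\log n)=V(\log n)$ for all large $n$. One may take for $V$ the diffusion with any admissible affine drift $a$ satisfying $\int_0^\infty\|b_s-a_s\|_*^2ds<\infty$.*

PROOF. Given such an $a$, put $\alpha_s=(b_s-a_s)(Y(s))$. By (3.2), $E\int_1^\infty|\alpha_s|^2ds<\infty$, so Lemma 3.1 applies.

To find $a$, let $\xi$ be a standard normal vector and define $\Pi\phi(y)=E\phi(\xi)+E[\phi(\xi)\xi^{\mathsf T}]y$. The operator $\Pi$ fixes affine maps and is bounded for $\|\cdot\|_*$. Hence $\|\phi-\Pi\phi\|_*\le C[\phi]_{1,*}$. For Lipschitz $\phi$, integration by parts shows that $E[\phi(\xi)\xi^{\mathsf T}]$ is the expected Jacobian of $\phi$ at $\xi$. Therefore $a_s=\Pi b_s$ is admissible. □

In the next lemma nothing is assumed about the joint law of the two driving Brownian motions.

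**LEMMA 3.2.** *Let $b$ and $\tilde b$ be regular, and let $K>\frac32$. Suppose copies $Y$ and $\tilde Y$ of their diffusions, with the same $\sigma$, satisfy $Y(s)-\tilde Y(s)=O(s^{-K})$. Then $\int_0^\infty\|b_s-\tilde b_s\|_R^2\,ds<\infty$ for every $R$.*

PROOF. Put $g=b-\tilde b$. Let $\chi$ be Lipschitz and compactly supported, with $0\le\chi\le1$ and $\chi(y)=1$ for $|y|\le R$. The functions $\chi g$ and $v(s)=\int\chi|g_s|^2dy$ are bounded and Lipschitz. Suppose that $\int_0^\infty v=\infty$. We construct a statistic which separates $Y$ from $\tilde Y$ but changes only boundedly under the coupling.

Choose $\vartheta<\frac12$ with $\vartheta(2K-1)>1$. Let $s_j=j^\vartheta$ and $\ell_j=s_{j+1}-s_j$. Then

$$\sum\ell_j^2<\infty,\qquad\sum s_j^{-K}\ell_j^{1/2}<\infty. \tag{3.4}$$

The first relation implies that $\sum v(s_j)\ell_j=\infty$. Put $w_j=(1+\sum_{i\le j}v(s_i)\ell_i)^{-1}$. Then $0\le w_j-w_{j+1}\le C\ell_j$, and by the Abel–Dini theorem,

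$$\sum w_jv(s_j)\ell_j=\infty,\qquad\sum w_j^2v(s_j)\ell_j<\infty. \tag{3.5}$$

Set $\psi_j=w_j\chi g_{s_j}$. For a continuous path $y$, write $y_j=y(s_j)$ and

$$I_j(y)=y_{j+1}-y_j-\int_{s_j}^{s_{j+1}}\tilde b_s(y(s))\,ds,\qquad T_N(y)=\sum_{j\le N}\psi_j(y_j)\cdot I_j(y).$$

In the filtration of $\tilde Y$, the sequence $T_N(\tilde Y)$ is a martingale. It is bounded in $L^2$ by (3.2) and (3.5), so it converges.

Similarly, $T_N(Y)$ is a convergent martingale plus

$$\sum_{j\le N}\ell_j\,\psi_j(Y_j)\cdot\bigl(g_{s_j}(Y_j)+\eta_j\bigr),\qquad \eta_j=\ell_j^{-1}\int_{s_j}^{s_{j+1}}\bigl(g_s(Y(s))-g_{s_j}(Y_j)\bigr)ds.$$

The $j$th term is at least $\frac12w_j\ell_j(\chi|g_{s_j}|^2)(Y_j)-\frac12\ell_j|\eta_j|^2$. Regularity gives $E|\eta_j|^2\le C\ell_j$, so $\sum\ell_j|\eta_j|^2<\infty$ almost surely. Define

$$\xi_k=\sum_{k\le s_j<k+1}w_j\ell_j(\chi|g_{s_j}|^2)(Y_j),\qquad \mu_k=\sum_{k\le s_j<k+1}w_j\ell_jv(s_j).$$

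Let $\mathcal F_s$ be the filtration of $Y$. Then $0\le\xi_k\le C$, and $\xi_k$ is $\mathcal F_{k+1}$-measurable. By (3.1) and (3.2), $E(\xi_k\mid\mathcal F_{k-1})\le C\mu_k$ and $E\xi_k\ge\mu_k/C$. Consequently

$$E\Bigl(\sum_{k\le N}\xi_k\Bigr)^2\le C\sum_{k\le N}\mu_k+C\Bigl(\sum_{k\le N}\mu_k\Bigr)^2.$$

Since $\sum\mu_k=\infty$, the Paley–Zygmund inequality gives $P(\sum\xi_k=\infty)>0$. Thus

$$P\bigl(T_N(Y)-T_N(\tilde Y)\to\infty\bigr)>0. \tag{3.6}$$

On the other hand, with $D_j=Y_j-\tilde Y_j=O(s_j^{-K})$,

$$\begin{aligned}T_N(Y)-T_N(\tilde Y)={}&\sum_{j\le N}\bigl(\psi_j(Y_j)-\psi_j(\tilde Y_j)\bigr)\cdot I_j(\tilde Y)+\sum_{j\le N}\psi_j(Y_j)\cdot(D_{j+1}-D_j)\\&-\sum_{j\le N}\psi_j(Y_j)\cdot\int_{s_j}^{s_{j+1}}\bigl(\tilde b_s(Y(s))-\tilde b_s(\tilde Y(s))\bigr)ds.\end{aligned}$$

The last sum is bounded because $K>1$. After summation by parts in the second sum, the first two are bounded by a random constant times

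$$1+\sum_j s_j^{-K}\bigl(|I_j(\tilde Y)|+|\psi_{j+1}(Y_{j+1})-\psi_j(Y_j)|\bigr).$$

The expression in parentheses has expectation at most $C\ell_j^{1/2}$, an estimate which involves only the marginal laws. By (3.4) the series converges almost surely. This contradicts (3.6). □

**THEOREM 3.2.** *Let $Y$ be the diffusion with regular drift $b$. Suppose $Y(s)=\Gamma(s)+O(s^{-K})$, where $K>\frac32$ and $\Gamma$ is a continuous Gaussian process. Then $\int_0^\infty[b_s]_{1,R}^2\,ds<\infty$ for every $R$.*

PROOF. Let $(\mathbf Y,\boldsymbol\Gamma)$ consist of three independent copies of $(Y,\Gamma)$. On $(\mathbb R^d)^3$ define

$$S(y_1,y_2,y_3)=(2\bar y-y_1,\ 2\bar y-y_2,\ 2\bar y-y_3),\qquad\bar y=(y_1+y_2+y_3)/3.$$

This is an orthogonal involution which fixes the diagonal. It preserves the mean and covariance of $\boldsymbol\Gamma$, so $S\boldsymbol\Gamma$ and $\boldsymbol\Gamma$ have the same law. Glue the laws of $(\mathbf Y,\boldsymbol\Gamma)$ and $(S\mathbf Y,S\boldsymbol\Gamma)$ along their common second marginal. The result is a coupling of $\mathbf Y$ with a copy of $S\mathbf Y$ whose difference is $O(s^{-K})$.

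Both processes are diffusions in $\mathbb R^{3d}$ with noise matrix $\operatorname{diag}(\sigma,\sigma,\sigma)$, since this matrix commutes with $S$. Their drifts are $\mathbf b_s(\mathbf y)=(b_s(y_1),b_s(y_2),b_s(y_3))$ and $S\mathbf b_s(S\mathbf y)$, and both are regular. The first block of $\mathbf b_s(S\mathbf y)-S\mathbf b_s(\mathbf y)$ is

$$H_s(\mathbf y)=b_s\Bigl(\frac{2y_2+2y_3-y_1}{3}\Bigr)-\frac{2b_s(y_2)+2b_s(y_3)-b_s(y_1)}{3}.$$

Lemma 3.2, in dimension $3d$, gives $\int_0^\infty\|H_s\|_{R'}^2ds<\infty$ for every $R'$.

With $y_1=2y_2+2y_3-3x$, we have

$$\Delta_z^2b_s(x)=\sum_{i,j\in\{0,1\}}(-1)^{i+j}H_s\bigl(y_1,\ y_2+\tfrac32iz,\ y_3+\tfrac32jz\bigr).$$

Square this and integrate over $|x|<R$, $|y_2|<1$ and $|y_3|<1$. For a suitable $R'$ and all $|z|\le R$, we obtain $\|\Delta_z^2b_s\|_R\le C\|H_s\|_{R'}$. Now use (3.3). □

## 4. The RM and KW processes

Let $x(t)$ solve

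$$dx=-t^{-1}f_t(x)\,dt-t^{\tau-1}\sigma\,dB(t),\qquad x(1)=0.$$

The following comparison is a pathwise argument of the kind used by Ruppert (1982) and Zhang (2016), except that we do not linearize.

**LEMMA 4.1.** *Assume A1 to A3. Then $n^\gamma X_n=t^\gamma x(t)+O(r(n))$, uniformly for $n\le t\le n+1$.*

PROOF. Put $\varepsilon_n=n^{-\gamma}r(n)$, so that $\varepsilon_n\ge n^{-1}$ for $n\ge3$. By A1, the $f_t$ are uniformly Lipschitz, $|f_t(0)|\le C$, and $|f_t-f_n|\le C/n$ for $n\le t\le n+1$.

The martingale $w(t)=\int_1^tv^{\tau-1}\sigma\,dB(v)$ converges. The function $z=x+w$ satisfies $t\dot z=-f_t(z-w)$, and so, by A2,

$$t\,z\cdot\dot z\le-\lambda|z|^2+|z|\,|f_t(-w)|.$$

Hence $x$ is almost surely bounded. By (2.2), the oscillation of $B$ on $[n,n+1]$ is $O(n^{1/2}r(n))$. Integrating by parts, we find that $w$, and therefore $x$, has oscillation $O(\varepsilon_n)$ there. It follows that

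$$x(n+1)=x(n)-n^{-1}f_n(x(n))-(w(n+1)-w(n))+O(n^{-1}\varepsilon_n).$$

Let $\mathcal E(t)=\sum_{k\le t}e_k-\sigma B(t)$. Another integration by parts gives

$$\nu_n:=\sum_{k\ge n}\bigl(k^{\tau-1}e_k-w(k+1)+w(k)\bigr)=-n^{\tau-1}\mathcal E(n-)+(1-\tau)\int_n^\infty t^{\tau-2}\mathcal E(t)\,dt=O(\varepsilon_n).$$

Thus $z_n=X_n-x(n)-\nu_n$ satisfies

$$z_{n+1}=z_n-n^{-1}\bigl(f_n(X_n)-f_n(X_n-z_n)\bigr)+O(n^{-1}\varepsilon_n).$$

Choose $\lambda'\in(\gamma+\delta,\lambda)$. By A2 and the Lipschitz bound, $|z_{n+1}|\le(1-\lambda'/n)|z_n|+O(n^{-1}\varepsilon_n)$ for large $n$. Since $\varepsilon_{n+1}/\varepsilon_n=1-(\gamma+\delta+o(1))/n$, induction gives $z_n=O(\varepsilon_n)$. The lemma follows from this and the bound on the oscillation of $x$. □

When $J_k(\phi)$ is under discussion, write $\phi^\rho(y)=\rho^{-k}\phi(\rho y)$. Thus $f^\rho(y)=\rho^{-1}f(\rho y)$ and $M^\rho(y)=\rho^{-2}M(\rho y)$. A change of variables gives

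$$[\phi^\rho]_{k,R}=R^{k+d/2}\beta_k(\phi,R\rho). \tag{4.1}$$

Under A1, both $\beta_1(f,\rho)$ and $\beta_2(M,\rho)$ are bounded for $\rho>0$.

**LEMMA 4.2.** *Let $k$ be $1$ or $2$. If $\beta_k(\phi,\cdot)$ is bounded and $J_k(\phi)<\infty$, then $\int_0^1[\phi^\rho]_{k,*}^2\,d\rho/\rho<\infty$.*

PROOF. Let $Q_i$ be the best polynomial approximation to $\phi^\rho$ on the ball of radius $2^i$, and put $\varepsilon_i=\beta_k(\phi,2^i\rho)$. By (4.1),

$$\|Q_{i+1}-Q_i\|_{2^i}\le C2^{i(k+d/2)}(\varepsilon_i+\varepsilon_{i+1}).$$

For $j\ge i$, a polynomial of degree at most $k$ satisfies $\|Q\|_{2^j}\le C2^{(j-i)(k+d/2)}\|Q\|_{2^i}$. Hence $\|\phi^\rho-Q_0\|_{2^j}\le C2^{j(k+d/2)}\sum_{i\le j}\varepsilon_i$. Summing over dyadic shells,

$$\|\phi^\rho-Q_0\|_*^2\le C\sum_{j\ge0}4^{-j}(j+1)\sum_{i\le j}\varepsilon_i^2\le C\sum_{i\ge0}2^{-i}\varepsilon_i^2.$$

Finally, $\int_0^1\varepsilon_i^2\,d\rho/\rho\le J_k(\phi)+Ci$. □

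**THEOREM 4.1.** *Assume A1 to A3. The following are equivalent.*

(a) *One of these holds: $0<\tau<\frac14$; or $\tau=\frac14$ and $J_2(M)<\infty$; or $\tau\in\{0\}\cup(\frac14,\frac12)$ and $J_1(f)<\infty$.*

(b) *There is a Gaussian sequence $G_n$ such that $n^\gamma X_n=G_n+O(r(n))$.*

(c) *There are a Gaussian sequence $G_n$ and a number $K>\frac32$ such that $n^\gamma X_n=G_n+O((\log n)^{-K})$.*

PROOF. Clearly (b) implies (c). Throughout, $t=e^s$ and $\rho=t^{-\gamma}$, so that $|d\rho|/\rho=\gamma\,ds$. The process $W(s)=-\int_1^tv^{-1/2}dB(v)$ is a standard Brownian motion.

*The case $0<\tau<\frac14$.* Only (b) needs proof. Let $m$ solve $t\dot m=-f_t(m)$ with $m(1)=0$. Then $Y(s)=t^\gamma(x(t)-m(t))$ is the diffusion with drift

$$b_s(y)=\gamma y-\rho^{-1}\bigl(f_t(m(t)+\rho y)-f_t(m(t))\bigr),$$

which is admissible with $\kappa=\lambda-\gamma$. The gradient of $f_t^{(i)}$ is $(f(x+hu_i)-f(x-hu_i))/(2h)$, and this has Lipschitz constant at most $C/h$. So $b_s$ differs from its linear part at $0$ by at most $C|y|^2\rho/h$. Therefore

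$$[b_s]_{1,*}\le C\rho/h\le Ce^{-(1/2-2\tau)s}.$$

Theorem 3.1 and Lemma 4.1 give (b), with $G_n=n^\gamma m(n)+V(\log n)$.

*Reduction in the other cases.* Now put $Y(s)=t^\gamma x(t)$. Its drift is

$$b_s(y)=\gamma y-\rho^{-1}f_t(\rho y). \tag{4.2}$$

By (2.1),

$$b_s^{(i)}(y)=\gamma y^{(i)}-\frac12\int_{-1}^1(f^\rho)^{(i)}(y+v\eta_su_i)\,dv,$$

where $\eta_s=0$ in the RM case and $\eta_s=h/\rho=ce^{-(2\tau-1/2)s}$ in the KW case. Since $\tau\ge\frac14$ in the latter case, $\eta_s$ is bounded and Lipschitz. Also $|f^\rho(y)-f^{\rho'}(y)|\le C|y|\,|\log(\rho/\rho')|$. Hence $b$ is regular.

By Theorem 3.1 and Lemma 4.1, (b) follows from

$$\int_0^\infty[b_s]_{1,*}^2\,ds<\infty. \tag{4.3}$$

If (c) holds, let $\Gamma$ interpolate linearly between the values $\Gamma(\log n)=G_n$. Lemma 4.1 gives $Y(s)=\Gamma(s)+O(s^{-K})$. By Theorem 3.2,

$$\int_0^\infty[b_s]_{1,R}^2\,ds<\infty\qquad\text{for every }R. \tag{4.4}$$

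It remains to show that (a) implies (4.3), and that (4.4) implies (a).

*The cases $\tau=0$ and $\tau>\frac14$.* Here $|b_s(y)-\gamma y+f^\rho(y)|\le C\eta_s$, and $\int\eta_s^2ds<\infty$. The first implication follows from Lemma 4.2, and the second from (4.1).

*The case $\tau=\frac14$.* Here $\eta_s=c$, and

$$\gamma y^{(i)}-b_s^{(i)}(y)=(2c)^{-1}\Delta_{2cu_i}M^\rho(y-cu_i).$$

Translations are bounded for $\|\cdot\|_*$, and a difference of a quadratic is affine. Thus $[b_s]_{1,*}\le C[M^\rho]_{2,*}$, and (a) implies (4.3) by Lemma 4.2.

Conversely, assume (4.4). The function

$$\varepsilon(\rho)=\sum_i[\Delta_{2cu_i}M^\rho]_{1,5}$$

is bounded on $(0,\infty)$ and belongs to $L^2((0,1),d\rho/\rho)$. A single span cannot detect a periodic component of $M^\rho$, so we combine neighbouring scales. Put $\theta_1=2+1/c$ and $\omega(\rho)=\int_1^{\theta_1}\varepsilon(\theta\rho)\,d\theta$. By Minkowski's inequality, $\omega$ also belongs to $L^2((0,1),d\rho/\rho)$.

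Since $\Delta_{2c\theta u_i}M^\rho(y)=\theta^2(\Delta_{2cu_i}M^{\theta\rho})(y/\theta)$, we have

$$[\Delta_{2c\theta u_i}M^\rho]_{1,5}\le C\varepsilon(\theta\rho),\qquad1\le\theta\le\theta_1.$$

For $|v|\le1$, use the identity

$$\Delta_{vu_i}M^\rho(y)=\Delta_{(2c\theta+v)u_i}M^\rho(y)-\Delta_{2c\theta u_i}M^\rho(y+vu_i),$$

and average over $1+1/(2c)\le\theta\le2+1/(2c)$. This gives $[\Delta_{vu_i}M^\rho]_{1,4}\le C\omega(\rho)$.

If $|z|\le1$, then $\Delta_zM^\rho$ is a sum of $d$ such coordinate differences, each translated by at most $1$. Hence $[\Delta_zM^\rho]_{1,3}\le C\omega(\rho)$. As $\Delta_z^2$ annihilates affine functions, $\|\Delta_z^3M^\rho\|_1\le C\omega(\rho)$. By (3.3) and (4.1), $\beta_2(M,\rho)\le C\omega(\rho)$, and so $J_2(M)<\infty$. □

REMARK. For the RM process, failure is exceptional in the following sense. Dorronsoro (1985) proved that $\int J_1(\phi(\theta+\cdot))\,d\theta\le C\int|\nabla\phi|^2$ for $\phi$ in the Sobolev space $W^{1,2}(\mathbb R^d)$. Applied to cutoffs of $f$, this gives $J_1(f(\theta+\cdot))<\infty$ for almost every $\theta$. Under A1 and A2, $f$ is a bi-Lipschitz bijection. So, for almost every level $y$, the RM process for solving $f(x)=y$, centered at its root, satisfies (b) whenever its noise satisfies A3.

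We next prescribe the Gaussian process to be the one in Ruppert's Theorems 4.1 and 4.2.

**THEOREM 4.2.** *Assume A1 to A3 with $d=1$, and one of the following.*

(i) *The process is RM and $D=f'(0)$ exists. Put $\mu=0$ and*

$$\mathcal I=\int_{-1}^1(f(x)-Dx)^2|x|^{-3}dx.$$

(ii) *The process is KW, $\tau=\frac16$, and $M$ is $C^3$ near $0$. Put $D=M''(0)$, $\mu=c^2M'''(0)/6$ and*

$$\mathcal I=\int_0^1\Bigl(\frac{M(h)-M(-h)}{2h^3}-\frac{M'''(0)}6\Bigr)^2\frac{dh}h.$$

*Let $A=D-\gamma$. If $\mathcal I<\infty$, there is a standard Brownian motion $Z$ such that*

$$n^\gamma X_n=-\mu/A+\sigma(2A)^{-1/2}n^{-A}Z(n^{2A})+O(r(n)). \tag{4.5}$$

*If $\mathcal I=\infty$, then (4.5) is impossible even with remainder $O((\log n)^{-K})$, $K>\frac32$.*

PROOF. A2 implies $D\ge\lambda$, so $A>\delta$. Put $a(y)=-Ay-\mu$. As a function of $s=\log n$, the main term of (4.5) is the stationary solution of the equation with drift $a$. It differs by $O(e^{-As})$ from the solution started at $0$.

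Let $b$ be given by (4.2). By Lemma 4.1, Theorem 3.1 and Lemma 3.2, it suffices to check that $b$ is regular and that

$$\int_0^\infty\|b_s-a\|_1^2\,ds<\infty\ \Longrightarrow\ \mathcal I<\infty\ \Longrightarrow\ \int_0^\infty\|b_s-a\|_*^2\,ds<\infty. \tag{4.6}$$

(The times between the points $\log n$ cause no difficulty, since the stationary solution has polynomially small oscillation between consecutive points.)

In case (i), regularity was shown above. Put $g(x)=f(x)-Dx$, so that $a-b_s=g^\rho$. Fubini's theorem gives

$$\int_0^1\|g^\rho\|_1^2\frac{d\rho}\rho=\frac13\int_{-1}^1g^2\,(|x|^{-3}-1)\,dx,\qquad\int_0^1\|g^\rho\|_*^2\frac{d\rho}\rho\le C\int g^2\min(|x|^{-3},|x|^{-7})\,dx,$$

and (4.6) follows.

In case (ii), $h^2=c^2\rho$. The functions $f_t$ and

$$t\,\partial_tf_t(x)=\tau\bigl(f_t(x)-\tfrac12f(x+h)-\tfrac12f(x-h)\bigr)$$

are uniformly Lipschitz in $x$, and both are $O(h^2)$ at $x=0$. Hence $|b_s(0)|\le C$ and $|\partial_sb_s(y)|\le C(1+|y|)$, so $b$ is regular. Moreover, $f_t'(0)=D+O(h)$, and $f_t'$ has Lipschitz constant at most $C/h$. Therefore

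$$a(y)-b_s(y)=c^2\,\frac{M(h)-M(-h)}{2h^3}-\mu+O\bigl(e^{-s/6}(|y|+y^2)\bigr),$$

which gives (4.6). □

REMARK. Ruppert's Hölder conditions A8 and A14 each imply $\mathcal I<\infty$. Apply the localization of Section 2. The unspecified $\varepsilon$ in his two Brownian approximations can then be any positive number which is at most the exponent of the noise and is less than $D-\gamma$. It does not depend on the Hölder exponents.

## 5. Examples

In this section $d=1$.

If $M(x)=x^2+\max(x,0)^2$, then $\beta_1(f,\cdot)$ and $\beta_2(M,\cdot)$ are positive constants. So (b) of Theorem 4.1 holds exactly when $0<\tau<\frac14$.

The same can happen when $M$ is $C^2$. Let $\alpha>0$, and let $f$ satisfy A1 and A2 and equal $2x+|x|\,|\log|x||^{-\alpha}$ near $0$. Then $|\log\rho|^\alpha(f^\rho(y)-2y)\to|y|$ uniformly on $[-1,1]$. Hence $J_1(f)$ and $J_2(M)$ are finite exactly when $\alpha>\frac12$.

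If instead $f(x)=2x+x|\log|x||^{-\alpha}$ near $0$, then $\beta_1(f,\rho)=O(|\log\rho|^{-1-\alpha})$. For $\alpha\le\frac12$, the RM process therefore satisfies (b) but not (4.5).

The next example separates $J_1$ from $J_2$ and shows that $\frac32$ cannot be lowered. Its proof combines a transformation of the type introduced by Zvonkin (1974) with a feedback drift, as in the asymptotic couplings of Hairer (2002).

**THEOREM 5.1.** *There is a Lipschitz function $f=M'$, with $f(0)=0$ and $f'\ge\frac54$ almost everywhere, such that $J_2(M)<\infty=J_1(f)$ and the following holds. For every RM process for $f$ which satisfies A3 with $\sigma=1$, and every $K<\frac32$, there is a Gaussian sequence $G_n$ with $n^{1/2}X_n=G_n+O((\log n)^{-K})$.*

PROOF. Fix a smooth function which vanishes on $(-\infty,1]$ and equals $u^{-3/2}\sin u^{3/2}$ for $u\ge2$. Let $\varphi$ be $\varepsilon$ times this function. Then $|\varphi^{(j)}(u)|\le C\varepsilon(1+|u|)^{(j-3)/2}$ for $0\le j\le3$. Define

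$$\Psi(x)=x^3\varphi(-\log|x|),\qquad M(x)=\tfrac34x^2+\Psi'(x),\qquad f(x)=\tfrac32x+\Psi''(x).$$

The function $\Psi$ is $C^2$, and $|\Psi'''|\le C\varepsilon$ away from $0$. So $f$ is Lipschitz, and $f'\ge\frac54$ for small $\varepsilon$. Since $\Psi'(x)=O(x^2/|\log|x||)$ as $x\to0$, we have $J_2(M)<\infty$.

As $u=-\log\rho\to\infty$,

$$u^{1/2}\bigl(f^\rho(y)-\tfrac32y\bigr)=-\tfrac94\varepsilon\,y\sin\bigl((u-\log|y|)^{3/2}\bigr)+o(1),$$

uniformly on $[-1,1]$. The derivative of the phase is monotone on each side of $0$ and tends to infinity in absolute value. Hence the right side tends weakly to $0$ in $L^2(-1,1)$, while its norm has a positive limit. Thus $u^{1/2}\beta_1(f,\rho)$ has a positive limit, and $J_1(f)=\infty$.

Put $\Psi_s(y)=y^3\varphi(s/2-\log|y|)$. The drift (4.2) is $b_s(y)=-y-\partial_y^2\Psi_s(y)$. For $s\ge1$,

$$|\Psi_s(y)|\le Cs^{-3/2}(1+y^4),\qquad|\partial_s\Psi_s(y)|+|\partial_y\Psi_s(y)|\le Cs^{-1}(1+y^4). \tag{5.1}$$

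Let $U=Y+2\Psi_s(Y)$. In Itô's formula the second derivatives cancel, leaving

$$dU=(-U+\alpha_s)\,ds+(1+\zeta_s)\,dW,$$

where $\alpha_s=2(\Psi_s+\partial_s\Psi_s+b_s\partial_y\Psi_s)(Y(s))$ and $\zeta_s=2\partial_y\Psi_s(Y(s))$. Both are $O(s^{-1})$ in every $L^p$.

Choose $0<\vartheta<1$ with $1+\vartheta/2>K$, and define $N$ by

$$dN=-s^\vartheta N\,ds+\zeta_s\,dW,\qquad N(1)=0.$$

For $p\ge2$, the Burkholder and Minkowski inequalities give

$$(E|N(s)|^p)^{2/p}\le C\int_1^s\exp\Bigl(-2\int_v^sw^\vartheta dw\Bigr)v^{-2}dv\le Cs^{-2-\vartheta}.$$

By the equation for $N$, the supremum of $|N|$ over $[s,s+1/s]$ also has $L^p$ norm $O(s^{-1-\vartheta/2})$. Cover $[k,k+1]$ by $k+1$ such intervals and take $p$ large. The Borel–Cantelli lemma gives $N(s)=O(s^{-K})$. The suprema of $|Y|$ over unit intervals have bounded moments, so $Y(s)=O(s^\eta)$ for every $\eta>0$. By (5.1),

$$Y(s)-(U(s)-N(s))=O(s^{-K}).$$

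Finally,

$$d(U-N)=\bigl(-(U-N)+\alpha_s+(s^\vartheta-1)N\bigr)ds+dW.$$

The extra drift $\alpha_s+(s^\vartheta-1)N(s)$ has second moment $O(s^{\vartheta-2})$, which is integrable. Lemmas 3.1 and 4.1 complete the proof. □

The last result concerns the remainder in Theorem 4.1(b). Part (i) shows that its exponent cannot in general exceed that of the noise. Part (ii) shows that a restriction of $\delta$ by $\lambda-\gamma$ is needed when no adaptedness is assumed.

**THEOREM 5.2.** *Assume A1 with $f(x)=\lambda x$. In each of the following cases, no Gaussian sequence satisfies $n^\gamma X_n=G_n+O(n^{-\delta})$.*

(i) *The $e_n$ are i.i.d. and symmetric, $P(|e_n|>x)=x^{-p}$ for $x\ge1$, where $p>2$, and $\delta>\frac12-\frac1p$.*

(ii) *The $e_n$ are i.i.d. standard normal, $\gamma<\lambda<1-\tau$, $X_1$ is a suitable function of the whole noise sequence, and $\delta>\lambda-\gamma$.*

PROOF. (i) We may assume $\delta<\frac12$. Solving (1.1) for $e_n$ would give $e_n=H_n+O(n^{1/2-\delta})$, with each $H_n$ normal. The variables $n^{\delta-1/2}H_n$ would be tight, so their means and variances would be bounded. Hence $e_n=O(n^{1/2-\delta}(\log n)^{1/2})$. But $|e_n|>n^{1/p}$ infinitely often.

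(ii) Put $\kappa=\lambda-\gamma$. We have $n^\gamma X_n=\xi_n+\pi_nX_1$, where $\pi_n$ is nonrandom and of exact order $n^{-\kappa}$, and $\xi_n$ is a centered normal variable whose variance tends to $1/(2\kappa)$.

Let $\varepsilon_n=n^{-\kappa}/\log n$. Consider the set of $x$ for which $\xi_n+\pi_nx$ is within $\varepsilon_n/8$ of $\varepsilon_n\mathbb Z$. It is a periodic union of closed intervals, each filling a quarter of the period $\varepsilon_n/\pi_n$, and this period tends to $0$. Choose a nonrandom subsequence $n_j$ along which each period is at most one eighth of the preceding one. Then every interval of one set contains an interval of the next. Select nested intervals measurably, and let $X_1$ be their common point.

If the approximation held, $G_{n_j}$ would be within $\varepsilon_{n_j}/4$ of $\varepsilon_{n_j}\mathbb Z$ with probability tending to $1$. But $G_n$ would be normal and would converge in law to a nondegenerate limit, so this probability would tend to $\frac12$. □

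The endpoint cases $K=\frac32$ and $\delta=\lambda-\gamma$ are not settled here.
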